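# Deterministic Integration for Sparse Multidimensional Item Response Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Likelihood calculations in probit Multidimensional Item Response Theory (MIRT) require Gaussian probabilities of high-dimensional polytopes, and with many factors they rely on simulation. We show that sparsity of the loading columns removes the need for randomness, at quasi-polynomial cost. Consider $K$ independent Gaussian factors and $J$ binary or ordinal items with at most $L$ thresholds each. Suppose that all but $K_0$ factors load on at most $S$ items. We give a deterministic algorithm that evaluates a likelihood within $\epsilon$ of the true one in total variation, using $\exp\{\mathrm{poly}(K_0,S,L,\log(JK/\epsilon))\}$ real operations per response pattern. Its relative error is therefore small outside a set of patterns of small model probability. Nothing is assumed about the size of the loadings, the overlap among factors, or the conditioning of the latent correlation matrix, which may be singular. The same method approximates the volume of every packing polytope with bounded row and column sparsity to a factor $1\pm\epsilon$ in quasi-polynomial time. This covers the untruncated fractional matching and independence polytopes of bounded-degree graphs. The results concern complexity, and the exponents are too large for practical use.

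*Keywords:* Categorical factor analysis; Multivariate normal probabilities; Derandomization; Langevin algorithm; Polytope volume

## 1 Introduction

In probit MIRT, a respondent with latent trait $\theta\sim N(0,I_K)$ answers item $j$ according to
$$Y_j\mid\theta\sim\mathrm{Bernoulli}\{\Phi(B_j'\theta+d_j)\},\qquad j=1,\dots,J,$$
where $B_j'$ is the $j$-th row of the loading matrix $B$. Marginal likelihoods and posterior summaries are integrals over $\theta$. The quadrature of Bock and Aitkin [7] has cost exponential in $K$. Bifactor and two-tier models [18, 11] avoid this cost by allowing each item only one specific factor. For overlapping factors, one usually turns to simulation [17, 9].

Li, Gibbons and Ročková [24] develop a Bayesian methodology for loading matrices with sparse, overlapping columns. Building on Durante [13], they identify the trait posterior as a unified skew-normal distribution and sample from it in the E-step. Their discussion suggests that progress on high-dimensional Gaussian distribution functions could make this simulation unnecessary. We ask whether column sparsity, which they assume for statistical reasons, is enough to achieve this.

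Log-concave integrals admit randomized polynomial-time approximation [14, 27], but deterministic algorithms that only query membership need exponential time [2]. Deterministic results for explicit integrands come with substantial restrictions. The formula of Barvinok and Rudelson [4] loses a factor exponential in the codimension. Dynamic programming handles a cube cut by a fixed number of constraints [19]. Interpolation methods require the integral to have no complex zeros in a suitable region [3].

Even sparse polytopes have resisted these methods. Gamarnik and Smedira [16], Bencs and Regts [6], and Guo and Vishvajeet [20] treat the fractional independence and matching polytopes of bounded-degree graphs. They do so after truncating to a small box in which the constraints are rarely violated. The last of these papers asks whether the truncation can be removed.

We give quasi-polynomial algorithms for both problems: sparse MIRT likelihoods at typical response patterns, and untruncated sparse packing polytopes. Neither result assumes weak dependence or a smooth integrand.

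Our algorithm runs a Langevin chain on a Gaussian smoothing of the posterior, of the kind used in stochastic localization [15]. It is driven by Kane's generator [22], a normalized sum of vectors with bounded independence. Replacing one summand at a time, under a smooth cutoff, comes from work on polynomial threshold functions [22, 28, 23]. Breaking undecided constraints into small clusters goes back to Beck [5] and Alon [1]. Quasi-random Langevin noise was studied in [26] for a different purpose, variance reduction.

Two further steps make these ideas work here. First, posterior means under nearly orthogonal clusters of hard constraints almost commute with polynomial truncation. Second, column sparsity produces such clusters, even when rows are dense or linearly dependent.

Section 2 gives a motivating example, and Section 3 states the results for MIRT. Section 4 presents the algorithm and the general theorem behind it. Section 5 treats polytope volumes, and Section 6 concludes. Proofs are in the Appendix.

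## 2 Overlapping Factors

Place $K$ factors at the vertices of a three-regular expander graph. Attach one item to each edge, loading on its two endpoints. Every factor then loads on only three items. Nevertheless, the bifactor reduction does not apply, and variable elimination has exponential cost because the treewidth is linear in $K$. As the loadings grow, the latent correlation matrix approaches a singular one and the item response curves become step functions.

Now suppose that each factor is revealed up to Gaussian noise of standard deviation $\tau$. For a typical respondent, this effectively determines all responses except a fraction of order $\tau$, up to logarithms. The undecided items split into small connected groups, which can be integrated separately.

What remains is a $K$-dimensional integral over the noisy factors. It is smooth at scale $\tau$, but its coordinates are strongly dependent. The main task is to evaluate it deterministically while visiting, almost exclusively, points at which the undecided items still split.

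## 3 Deterministic Likelihoods for Sparse MIRT

Let $x\sim N(0,I_n)$, and let $A$ be a $J\times n$ matrix with unit rows $a_j'$. Item $j$ has between one and $L$ thresholds, and $Y_j$ records which of the resulting intervals contains $a_j'x$. Write $P(y)=\Pr(Y=y)$.

The binary and graded response models of [24] correspond to $x=(\theta,\varepsilon)$, $n=K+J$, and $a_j\propto(B_j,e_j)$. Noiseless items are also allowed. Running times count real arithmetic operations, comparisons, and evaluations of $\sqrt{\cdot}$, $\exp$ and $\Phi$. The letter $C$ denotes an absolute constant.

**Theorem 3.1.** *Suppose that all but $K_0$ columns of $A$ have at most $S\ge1$ nonzero entries, and let $0<\epsilon<1/2$. There is a deterministic algorithm which, given the model and a pattern $y$, returns $\hat P(y)\ge0$ in*
$$\exp\big\{C\,[(K_0+S)L\log(2Jn/\epsilon)]^C\big\}$$
*operations, and for which*
$$\sum_y|\hat P(y)-P(y)|\le\epsilon .$$
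*In particular, $|\hat P(y)/P(y)-1|\le\sqrt\epsilon$ outside a set of patterns of $P$-probability at most $\sqrt\epsilon$.*

The proof is in Appendix C. Every individual pattern may have probability exponentially small in $J$, so an additive approximation to each Gaussian probability would not give this conclusion. The running time does not depend on the values of the loadings or thresholds. It remains quasi-polynomial when $K_0$, $S$ and $L$ are polylogarithmic.

**Corollary 3.2.** *Under the same assumptions, fix a unit vector $v$ and a number $c$. A deterministic algorithm with the same running-time bound returns $\hat F(y)$ such that*
$$E\big|\hat F(Y)-\Pr(v'x\le c\mid Y)\big|\le2\epsilon,\qquad Y\sim P .$$

By step-function approximation, the corollary also gives the E-step quantities of [24] with small mean absolute error. These are the first two posterior moments of $\theta$ and the posterior expectation of $\log\Phi\{\pm(b'\theta+c)\}$. For the last one, the logarithm in the running time also includes $2+|b|+|c|$.

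These guarantees refer to patterns drawn from the model being evaluated. If the data follow another law $P^*$, data processing shows that the exceptional set in Theorem 3.1 has $P^*$-probability at most $2\{\mathrm{KL}(P^*\|P)+\log2\}/\log(1/\epsilon)$.

## 4 Derandomized Langevin Integration

### 4.1 Algorithm Setup

Let $\gamma$ denote standard Gaussian measure. Let $V_1,\dots,V_J$ be subspaces of $\mathbb R^n$ with orthogonal projections $\Pi_j$. For $j<J$, let $s_j$ be a concave, 1-Lipschitz function of $\Pi_jx$, which we call a *slack*. Put
$$Q_0=\mathbb R^n,\qquad Q_j=\{x:s_1(x)\ge0,\dots,s_j(x)\ge0\}.$$
The last subspace $V_J$ will carry the function to be integrated.

**Definition 4.1.** A *$d$-separation* of an index set is a partition into clusters $G$ such that each $V_G=\sum_{j\in G}V_j$ has dimension at most $d$, and
$$\tfrac12\sum_G|v_G|^2\le\Big|\sum_Gv_G\Big|^2\le2\sum_G|v_G|^2\qquad\text{for all }v_G\in V_G .$$

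Fix an integer $d\ge1$, a number $0<\eta\le1$, and an integer $\ell\ge C$ with $n,J,d,1/\eta\le e^\ell$. We make three assumptions.

**(A)** Some $x^\circ$ with $|x^\circ|\le e^\ell$ has $s_j(x^\circ)\ge e^{-\ell}$ for all $j<J$. Also, $\gamma(Q_j)\ge e^{-\ell}\gamma(Q_{j-1})$ for all $j<J$.

**(B)** For each $j\le J$, there are weights $\omega_j(O)\in[0,1]$ on the nonempty sets $O\subset\{1,\dots,j-1\}$ of size at most $d$. Write $\Omega_j(I)=\sum_{O\subset I}\omega_j(O)$. A polynomial-time procedure finds a $d$-separation of $I\cup\{j\}$ whenever $I\subset\{1,\dots,j-1\}$ and $\Omega_j(I)<1$.

**(C)** For each $j\le J$ and $x\sim\gamma(\cdot\mid Q_{j-1})$,
$$E\,\Omega_j(\{i<j:s_i(x)\le\eta\})+\Pr\Big(\max_{i<j}|\Pi_ix|>1/\eta\Big)\le e^{-\ell^2}.$$

Assumptions (B) and (C) say that the nearly active constraints at a typical point can be separated. Constraints within a cluster may be arbitrarily degenerate. The algorithm needs neither $x^\circ$ nor the weights.

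**Theorem 4.2.** *Assume (A)–(C), and let $\varphi$ be an $e^\ell$-Lipschitz function of $\Pi_Jx$ with values in $[0,1]$. A deterministic algorithm computes $E_\gamma[\varphi\mid Q_{J-1}]$ within $e^{-\ell}$, using $\exp\{(d\ell/\eta)^C\}$ operations and evaluations of the slacks and $\varphi$.*

The proof is in Appendices A and B.

### 4.2 The Chain and Its Noise

For a convex set $Q$ with nonempty interior, let $\pi_{Q,z}$ be $N(z,I)$ conditioned on $Q$. Let $m_Q(z)$ be its mean and $\bar\varphi_Q(z)$ its expectation of $\varphi$. Write $\Gamma_Q=(m_Q,\bar\varphi_Q)$. With $g$ standard Gaussian,
$$-\nabla\log\Pr(z+g\in Q)=z-m_Q(z).$$

Take convex sets $Q^t$, a vector $w$, a matrix $H$ with $\|H\|\le M$, where $M\ge1$, and a step size $h\le1/(1+M^2)$. Define
$$z_t=w+Hu_t,\qquad u_0=\xi_0,\qquad u_{t+1}=(1-h)u_t-hH'\{z_t-m_{Q^t}(z_t)\}+\sqrt{2h}\,\xi_{t+1}.\tag{1}$$
For a fixed set $Q$ and Gaussian noise, this is the Langevin algorithm for the law
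$$\mu(du)\propto\Pr(w+Hu+g\in Q)\,\gamma(du).$$

Collect all the noise into one vector $\xi\in\mathbb R^N$, and put $k=\ell^2$. A *design* is a finitely supported law $\nu$ on $\mathbb R^N$ whose moments agree with those of $\gamma$ up to degree $2k^2$. We use the noise
$$\xi=R^{-1/2}(y_1+\dots+y_R),\qquad y_1,\dots,y_R\ \text{independent with law }\nu.\tag{2}$$

To construct $\nu$, take a prime $q>N$ and a uniform polynomial $F$ of degree below $2k^2$ over $\mathbb F_q$. Let $U_i$ be independent uniform variables on $[0,1]$. Apply to $(F(i)+U_i)/q$ the quantile function of the Gauss–Hermite rule with $k^2+1$ nodes. The resulting coordinates are $2k^2$-wise independent and bounded by $O(k)$, so their law is a design.

Replacing every $U_i$ by $1/2$ changes (2) with probability at most $RN(k^2+1)/q$. After this replacement there are only $q^{2k^2R}$ equally likely *seeds*, which can be enumerated.

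### 4.3 The Algorithm

Set
$$\Lambda=d\ell^3,\qquad\tau=\frac{\eta}{20\Lambda},\qquad M=\sqrt{\tau^{-2}-1},\qquad R=\lceil(kdM)^{10}\rceil .$$
Dilate space by $1/\tau$, replacing $s_j(x)$ by $\tau^{-1}s_j(\tau x)$ and $\varphi(x)$ by $\varphi(\tau x)$. The prior becomes the law of $Mu+g$, where $u$ and $g$ are independent standard Gaussians. We therefore use (1) with $w=0$ and $H=MI$.

Constraints are introduced gradually. Define
$$Q(j,b)=Q_{j-1}\cap\{s_j\ge-b\},\qquad Q(j,\infty)=Q_{j-1}.$$
In stage $j<J$, the offset $b$ runs through $\infty,b_0,b_0-\iota,\dots,0$. The final stage uses $Q(J,\infty)$. Each set is held for $\lceil\ell^2/h\rceil$ steps. The numbers $b_0$, $1/\iota$, $1/h$ and $q$ are of size $e^{O(\ell)}$ and are chosen in Appendix B.

> **Algorithm 1.** For each seed, run (1) through the schedule. At a state $z$ in stage $j$:
>
> 1. Retain index $j$ and every $i<j$ with $s_i(z)\le7\Lambda$.
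> 2. Find a $d$-separation of the retained indices. If this fails, record zero for the seed.
> 3. Evaluate $\Gamma$ for the retained constraints by Proposition B.1, and use its mean component in (1).
>
> At the final state, record the $\varphi$-component, clipped to $[0,1]$. Return the average over seeds.

## 5 Extension to Polytope Volumes

For packing polytopes, assumptions (A)–(C) can be verified for every instance.

**Theorem 5.1.** *Let $A$ be a nonnegative real matrix with $n$ columns, no zero row or column, and at most $\Delta$ nonzero entries in each row and column. For $0<\epsilon<1/2$, a deterministic algorithm computes the volume of*
$$\{v\in\mathbb R^n:v\ge0,\ Av\le\mathbf 1\}$$
*within a factor $1\pm\epsilon$, using $\exp\{C[\Delta\log(2n/\epsilon)]^C\}$ operations.*

The proof is in Appendix D. Taking $A$ to be an incidence matrix or its transpose gives the fractional matching and independence polytopes, as well as the fractional matching polytope of a hypergraph. This answers the question of [20] about removing the truncation, in quasi-polynomial rather than polynomial time. Degrees and hyperedge sizes may be polylogarithmic.

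## 6 Discussion

Column sparsity makes the Gaussian integrals of probit MIRT deterministically computable in quasi-polynomial time at typical response patterns, however sharp the items are. The usual requirement of weak dependence is replaced by a condition on the few constraints that are nearly active at a random point.

Several limitations remain. The algorithm is far too slow to replace simulation in practice, and we report no experiments. Theorem 3.1 does not cover adversarial patterns, so it gives no guarantee for EM iterates far from the data distribution. It also does not treat continuous items or a general correlation matrix among the sparse factors. We do not know how to obtain polynomial time, or how to remove sparsity while keeping quasi-polynomial time.

---

# Appendix

A quantity is *moderate* if it is at most $e^{O(\ell)}$, and *negligible* if it is at most $e^{-\Omega(\ell^2)}$. An event holds *with overwhelming probability* if its complement has negligible probability. Implied constants are absolute, and $\ell$ is sufficiently large. A moderate multiple of a negligible quantity is negligible. All dimensions are moderate, except in one limit argument in Proposition B.1, whose bounds do not depend on the number of steps.

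We use the following standard facts.

- The Brascamp–Lieb inequality [10] gives $\mathrm{Var}f\le E|\nabla f|^2$ under $\pi_{Q,z}$.
- Marginals of log-concave functions are log-concave [10].
- A $c$-Lipschitz function of a standard Gaussian deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2c^2)}$.
- A Gaussian polynomial $f$ of degree $r$ satisfies $\|f\|_p\le(p-1)^{r/2}\|f\|_2$ for $p\ge2$ [21].

The first fact gives $0\preceq\nabla m_Q=\mathrm{Cov}(\pi_{Q,z})\preceq I$ for every $z$. This has three consequences.

1. Each step of (1) is $(1-h)$-Lipschitz in $u_t$.
2. Unit linear forms are 1-sub-Gaussian under $\pi_{Q,z}$. Hence $|\Pi(x-m_Q(z))|\le\ell\sqrt d$ with overwhelming probability, for any projection $\Pi$ of rank at most $d$.
3. Conditioning $\pi_{Q,z}$ on an event of probability $1-\delta\ge1/2$ moves $\Gamma_Q(z)$ by $O(\sqrt\delta)$.

Finally, for a fixed set $Q$, Gaussian noise, and $u_t$ of dimension at most $n$, Theorem 1 of [12] gives
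$$W_2(\mathrm{Law}(u_t),\mu)\le(1-h)^tW_2(\gamma,\mu)+1.65(1+M^2)\sqrt{hn}.\tag{3}$$

## A Polynomial Approximation

### A.1 Flat Maps

For a smooth map $f$ between Euclidean spaces, put
$$[f]_r=\frac1{r!}\sup_y\sup_{|v|=1}\|\nabla^r(v'f)(y)\|_{\mathrm{HS}},$$
where HS denotes the Hilbert–Schmidt norm. Call $f$ *$\rho$-flat* if $[f]_r\le\rho^r$ for all $r\ge1$.

Operator norms multiply under tensor products, and symmetrization is a contraction. The chain rule therefore gives
$$[F\circ f]_r\le\sum_{s=1}^r[F]_s\sum_{r_1+\dots+r_s=r}\ \prod_{i=1}^s[f]_{r_i},\tag{4}$$
with all $r_i\ge1$. In particular, if $F$ is $a$-flat and $f$ is $\rho$-flat, then $F\circ f$ is $(1+a)\rho$-flat.

**Lemma A.1.** *If $\psi$ is 1-Lipschitz or takes values in $[0,1]$, then $z\mapsto E_{\pi_{Q,z}}\psi$ is 1-flat. In particular, $m_Q$ and $\bar\varphi_Q$ are 1-flat.*

*Proof.* We iterate the Poincaré inequality on Appell polynomials, a device also used in [25]. With expectations under $\pi_{Q,z}$, define
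$$A_r(x)=\nabla_v^r\big\{e^{v'x}/Ee^{v'x}\big\}\big|_{v=0}.$$
Then $A_0=1$ and $EA_r=0$ for $r\ge1$. For a symmetric tensor $T$ with slices $T_i$, we have $\partial_i\langle T,A_r\rangle=r\langle T_i,A_{r-1}\rangle$. By the Poincaré inequality and induction,
$$E\langle T,A_r\rangle^2\le(r!)^2\|T\|_{\mathrm{HS}}^2.$$
The $r$-th derivative of $E_{\pi_{Q,z}}\psi$ is $\mathrm{Cov}(\psi,A_r)$. Since $\mathrm{Var}\,\psi\le1$, Cauchy–Schwarz finishes the proof. ∎

**Lemma A.2.** *In (1), the map $(w,\xi)\mapsto z_t$ is $30M^4$-flat, uniformly in $t$, $h$ and the sets $Q^t$.*

*Proof.* Contraction and the bound $\sum_{i\ge0}2h(1-h)^{2i}\le2$ give $[u_t]_1\le1+M+\sqrt2\le4M$. Hence $[z_t]_1\le5M^2$.

For $r\ge2$, differentiate (1) $r$ times. The terms linear in $\nabla^ru_t$ have combined operator norm at most $1-h$. By (4) and Lemma A.1,
$$[u_{t+1}]_r\le(1-h)[u_t]_r+hM\sum_{s\ge2}\ \sum_{r_1+\dots+r_s=r}\ \prod_i[z_t]_{r_i}.$$
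Thus $c_r=M^2\sup_t[z_t]_r$ satisfies $c_1\le5M^4$ and, for $r\geq 2$,
$$c_r\le\sum_{s\ge2}\ \sum_{r_1+\dots+r_s=r}\ \prod_ic_{r_i}.$$
The partial sums $F_p=\sum_{r\le p}c_r(30M^4)^{-r}$ therefore obey
$$F_{p+1}\le\tfrac16+\frac{F_p^2}{1-F_p}.$$
By induction, $F_p\le1/4$ for every $p$, which proves the claim. ∎

### A.2 Truncation Under a Design

Let $\mathcal T$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of degree below $k$, applied coordinatewise. Write $\|\cdot\|_\gamma$ and $\|\cdot\|_\nu$ for $L^2$ norms. They agree on polynomials of degree at most $k^2$.

Let $f$ be scalar and $\rho$-flat, with $k\rho\le1/4$. Its degree-$r$ Hermite component has norm $\|E_\gamma\nabla^rf\|_{\mathrm{HS}}/\sqrt{r!}\le\sqrt{r!}\,\rho^r$. Also, $k!\,\|f-\mathcal Tf\|_\gamma^2\le E_\gamma\|\nabla^kf\|^2_{\mathrm{HS}}$. Together with the moment bound for Gaussian polynomials, these give
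$$\|f-\mathcal Tf\|_\gamma\le(k\rho)^k,\qquad\|\mathcal Tf-E_\gamma f\|_{L^{2k}}\le3k\rho.\tag{5}$$
The second bound holds under both $\gamma$ and $\nu$.

The first bound need not hold under $\nu$. To transfer it, we track the *defect*
$$\mathcal E(F,f)=\|F(\mathcal Tf)-\mathcal T(F\circ f)\|_\nu .$$

**Lemma A.3.** *Let $\rho\le(kd)^{-2}$.*

*(a) If $F:\mathbb R^d\to\mathbb R$ is 1-flat and $f$ is $\rho$-flat, then $\mathcal E(F,f)$ is negligible.*

*(b) Let $p$ be moderate. Suppose $\chi:\mathbb R^p\to[0,1]$ extends holomorphically, with $|\chi|\le1$, to $\{|\mathrm{Im}\,\zeta|_\infty\le1/2\}$. Let $f_0,\dots,f_p$ be scalar and $\rho$-flat, with $0\le f_0\le1$ and every $\|f_i-\mathcal Tf_i\|_\nu$ negligible. Then the expectations of $f_0\,\chi(f_1,\dots,f_p)$ under $\gamma$ and $\nu$ differ negligibly.*

*Proof.* (a) Let $\mathsf p$ be the Taylor polynomial of $F$ of degree $k-1$ about $E_\gamma f$, evaluated at $\mathcal Tf$. Then
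$$|F(\mathcal Tf)-\mathsf p|\le|\mathcal Tf-E_\gamma f|^k.$$
By (5), the right side has $L^2$ norm at most $(3k\rho\sqrt d)^k$ under both measures.

Under $\gamma$, the functions $\mathsf p$, $F(\mathcal Tf)$, $F\circ f$ and $\mathcal T(F\circ f)$ are successively at negligible distance, again by (5). The first and last are polynomials of degree at most $k^2$, so their distance is the same under $\nu$. This proves (a).

(b) Put $f=(f_1,\dots,f_p)$ and form $\mathsf p$ from $\chi$ in the same way. Cauchy's estimate bounds the $r$-th derivative of $\chi$ in a real direction $v$ by $r!(2|v|_\infty)^r$. Hence
$$|\chi(f)-\mathsf p|\le2|f-\mathcal Tf|_\infty+\big(2|\mathcal Tf-E_\gamma f|_\infty\big)^k.$$
This is negligible in $L^2$ under both measures. Since $\|\mathcal Tf_0\|_\nu=\|\mathcal Tf_0\|_\gamma\le1$, the difference $f_0\chi(f)-\mathsf p\,\mathcal Tf_0$ is negligible in $L^1$ under both. The polynomial $\mathsf p\,\mathcal Tf_0$ has the same expectation under both. ∎

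**Lemma A.4.** *In (1), let $w=w(y)$ be flat and $\xi=\xi(y)$ be affine. Let $\hat z_t$ be the chain with $w$ replaced by $\mathcal Tw$. Then*
$$\|\hat z_t-\mathcal Tz_t\|_\nu\le M^2\max_{s<t}\mathcal E(m_{Q^s},z_s).$$

*Proof.* Apply $\mathcal T$ to (1). The sequence $\mathcal Tu_t$ obeys the recursion for $\hat u_t$, with the additional term
$$hH'\{\mathcal T(m_{Q^t}\circ z_t)-m_{Q^t}(\mathcal Tz_t)\}.$$
The initial values agree. Sum these errors using the contraction factor $1-h$, and multiply by $H$. ∎

## B Proof of Theorem 4.2

We work in the dilated coordinates of Section 4.3. By (A), each convex set below contains a ball whose center and inverse radius are moderate. Consequently,
$$-\log\Pr(z+g\in Q)\le e^{O(\ell)}(1+|z|^2),\qquad|m_Q(z)|\le e^{O(\ell)}(1+|z|).\tag{6}$$
Taking $I=\emptyset$ in (B) shows that $\dim V_j\le d$ for all $j$.

### B.1 Separated Constraints

**Proposition B.1.** *Let $Q$ be defined by constraints with a given $d$-separation, and let $\varphi$ depend only on the projection onto one cluster subspace.*

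*(a) If $f$ is $(kd)^{-3}$-flat, then $\mathcal E(\Gamma_Q,f)$ is negligible.*

*(b) If $|z|$ and $1/\delta$ are moderate, then $\Gamma_Q(z)$ can be computed deterministically within $\delta$ in $\exp\{(d\ell/\eta)^C\}$ operations.*

*Proof.* Stack orthonormal bases of the cluster subspaces as the rows of a matrix $U$. Then $\frac12I\preceq UU'\preceq2I$, and
$$Q=\{x:\sqrt2\,Ux\in Q^\times\},$$
where $Q^\times$ is a product of convex sets of dimension at most $d$.

Choose a square matrix $H$ with $HH'=2UU'-I$, so that $\|H\|\le2$. Then $\sqrt2\,Ug$ has the law of $Hu+g'$, for independent standard Gaussians $u$ and $g'$. Put $w=\sqrt2\,Uz$ and $\zeta=w+Hu$. Let $\mu$ be the target of (1) for $Q^\times$, and view $\varphi$ as a function of its block of $\sqrt2\,Ux$. Conditioning on $u$, and differentiating for the first identity, gives
$$z-m_Q(z)=\sqrt2\,U'E_\mu[\zeta-m_{Q^\times}(\zeta)],\qquad\bar\varphi_Q(z)=E_\mu\,\bar\varphi_{Q^\times}(\zeta).\tag{7}$$
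Each coordinate of $\Gamma_{Q^\times}$ is a 1-flat function of at most $d$ variables, so Lemma A.3(a) applies to it.

(a) Run (1) for $Q^\times$ with $w=\sqrt2\,Uf(y)$ and fixed noise $\xi$, and call its states $\zeta_t$. By Lemma A.2, they are $(kd)^{-2}$-flat in $y$. Lemmas A.3(a) and A.4 show that the map
$$z\mapsto\big(\zeta_t,\Gamma_{Q^\times}(\zeta_t)\big)$$
has negligible defect at $f$, uniformly in $\xi$, $h$ and $t$.

Averaging over Gaussian $\xi$ preserves this bound, by Minkowski's inequality. Now let $h\to0$ and $th\to\infty$. By (3), the averaged map converges to the corresponding $\mu$-expectation with error $o(1)(1+|z|)$, so the bound passes to the limit. Linear maps have zero defect, and (7) proves (a).

(b) By (3) and (6), a moderate number of steps approximates (7) within $\delta/4$. Write the Gaussian noise as a normalized sum of $R$ Gaussian vectors, and replace them one at a time by draws from $\nu$.

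With the other summands fixed, $\zeta_t$ is $(kd)^{-2}$-flat in the summand being replaced, and $w$ is constant. By Lemmas A.3(a) and A.4, every coordinate $F$ of $(\zeta_t,\Gamma_{Q^\times}(\zeta_t))$ has negligible $\|F-\mathcal TF\|_\nu$. Since $E_\nu\mathcal TF=E_\gamma F$, each replacement changes its expectation negligibly. All states driven by (2) are moderate. We may therefore average over seeds, with a sufficiently large moderate $q$.

It remains to evaluate each block of $\Gamma_{Q^\times}$ at moderate arguments. By (6), its convex set can be intersected with a ball of moderate radius at negligible relative cost. On this ball, the log density and the integrands have moderate Lipschitz constants.

Use a grid of mesh $\delta'$. Cells meeting the boundary lie between the two dilates of the set, about the center of its inner ball, with ratios $1\pm e^{O(\ell)}\delta'$. Their relative mass is thus at most $e^{O(\ell)}\delta'$. A grid of $e^{O(d\ell)}$ points therefore gives any required inverse-moderate accuracy. Evaluation errors do not accumulate along the chain, by contraction. ∎

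### B.2 Dropping Distant Constraints

**Lemma B.2.** *Let $Q=Q'\cap\{s_i\ge0\text{ for }i\in I\}$, with $Q'$ convex. Let $m$ be either $m_Q(z)$ or $m_{Q'}(z)$. If $s_i(m)\ge\Lambda$ for all $i\in I$, then $|\Gamma_Q(z)-\Gamma_{Q'}(z)|$ is negligible.*

*Proof.* Put $s=\min_{i\in I}s_i$. By sub-Gaussianity, $s\ge1$ with probability at least $1-\delta$ under the law whose mean is $m$, where $\delta$ is negligible. It suffices to show that $\pi_{Q',z}(s<0)$ is negligible. This is immediate if $m=m_{Q'}(z)$.

If $m=m_Q(z)$, apply the Poincaré inequality under $\pi_{Q',z}$ to $s$ clipped to $[0,1]$. It gives
$$\Pr(s\ge1)\Pr(s<0)\le\Pr(0<s<1)\le\delta\Pr(s\ge0).$$
Since $\Pr(s\ge1)\ge(1-\delta)\Pr(s\ge0)$, we get $\Pr(s<0)\le\delta/(1-\delta)$. ∎

### B.3 The Chain With Gaussian Noise

In this subsection and the next, $z_t$ is the chain of Section 4.3 run with the exact maps $m_{Q^t}$. Let $\mu_t$ be the target for $Q^t$, and let $j_t$ be the stage at step $t$.

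**Lemma B.3.** *There are moderate choices of $b_0$, $1/\iota$ and $1/h$ with the following property. Under Gaussian noise, each $z_t$ can be coupled with $\bar z=M\bar u$, where $\bar u\sim\mu_t$, so that $|z_t-\bar z|\le e^{-2\ell}$ with overwhelming probability.*

*Proof.* We first bound the states. By (A), every set in the schedule has prior probability at least $e^{-J\ell}$. A draw from $\mu_t$ is therefore moderate with overwhelming probability. The same holds for $u_t$, because it is $4M$-Lipschitz in the noise and
$$E|u_{t+1}|^2\le(1-h)E|u_t|^2+he^{O(\ell)}.$$
These bounds do not depend on $b_0$, $\iota$ or $h$.

Next we compare consecutive sets, for $z$ within these bounds. The function $b\mapsto\log\Pr(z+g\in Q(j,b))$ is concave, nondecreasing and nonpositive. By (A), it is at least $-e^{O(\ell)}$ at $b=-e^{-\ell}/2$. Its slope on $b\ge0$ is therefore moderate. Lowering $b$ by $\iota$ thus moves $m_{Q(j,b)}(z)$ by at most $e^{O(\ell)}\sqrt\iota$. For a sufficiently large moderate $b_0$, the change from $b=\infty$ to $b=b_0$ is negligible, by (6) and sub-Gaussianity.

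Now run the stationary Langevin diffusion for $\mu_t$ over the $\lceil\ell^2/h\rceil$ steps preceding $t$. Drive it by a Brownian motion whose normalized increments are the $\xi_s$. During the first holding period, start it instead at time zero from $u_0$, which is stationary there. The window contains at most one change of set.

With overwhelming probability, the diffusion is moderate at all grid times, and it oscillates by at most $e^{O(\ell)}\sqrt h$ within each step. It then satisfies (1) up to an error of $he^{O(\ell)}(\sqrt h+\sqrt\iota)$ per step. Contraction gives
$$|z_t-\bar z|\le e^{O(\ell)}\big(e^{-\ell^2}+\sqrt h+\sqrt\iota\big).$$
Choosing $h$ and $\iota$ small enough finishes the proof. ∎

The total number of steps is now moderate. Define the smoothed slacks $\tilde s_i(z)=Es_i(z+g)$. They depend on at most $d$ variables, differ from $s_i$ by at most $\sqrt d$, and are 1-flat by Lemma A.1. For $i<j_t$, put
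$$\alpha_{it}=\tilde s_i(z_t),\qquad\beta_{it}=\tilde s_i(m_{Q^t}(z_t)).$$
Call such an array *$(a,b)$-regular* if, for every $t$,
$$\Omega_{j_t}(\{i:\alpha_{it}\le a\Lambda\})<1\qquad\text{and}\qquad\alpha_{it}-\beta_{it}\le b\Lambda\ \text{ for all }i<j_t .$$

We monitor regularity with the cutoff $\chi=1/(1+W)$, where
$$W=\sum_t\Bigg\{e^{\ell^2/4}\sum_O\frac{\omega_{j_t}(O)}{1+\sum_{i\in O}e^{\alpha_{it}-9\Lambda}}+\sum_{i<j_t}e^{\alpha_{it}-\beta_{it}-2\Lambda}\Bigg\}.$$
If all imaginary parts are at most $1/2$ in absolute value, every term has nonnegative real part. Hence $\chi$ satisfies the hypothesis of Lemma A.3(b). If the array is not $(8,3)$-regular, then $W\ge e^{\ell^2/4}/2$, so $\chi$ is negligible.

**Lemma B.4.** *Under Gaussian noise, $E(1-\chi)$ is negligible.*

*Proof.* Fix $t$, take $\bar z$ from Lemma B.3, and draw $x\sim\pi_{Q^t,\bar z}$. Then $x$ follows the prior conditioned on $Q^t$. By (A), its density relative to the prior conditioned on $Q_{j_t-1}$ is at most $e^\ell$. Since $\eta/\tau=20\Lambda$, assumption (C) and Markov's inequality show that, with overwhelming probability,
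$$\Omega_{j_t}(\{i<j_t:s_i(x)\le20\Lambda\})\le e^{-\ell^2/2},\qquad\max_{i<j_t}|\tau\Pi_ix|\le1/\eta .$$

Given $x$, the vector $x-\bar z$ is $N(\tau^2x,(1-\tau^2)I)$. Thus $|\Pi_i(x-\bar z)|\le1+\ell\sqrt d$ with overwhelming probability. Likewise $|\Pi_i(x-m_{Q^t}(\bar z))|\le\ell\sqrt d$. Hence $\alpha_{it}$ and $\beta_{it}$ are both within $\Lambda/2$ of $s_i(x)$.

On this event, the sets $O\subset\{i:\alpha_{it}\le10\Lambda\}$ contribute at most $e^{-\ell^2/4}$ to the $t$-th term of $W$. The other sets contribute at most $e^{\ell^2/4}(J+1)^de^{-\Lambda}$. The last sum is at most $Je^{-\Lambda}$. All three are negligible, and a union bound over $t$ finishes the proof. ∎

### B.4 Replacing the Noise

Let $F=\bar\varphi_{Q^t}(z_t)$ at the final step. At earlier steps we take $\varphi=0$ in the definition of $\Gamma$.

**Lemma B.5.** *Replacing one Gaussian summand of the noise by a draw from $\nu$ lowers $E[\chi F]$ by at most a negligible amount. The same holds for $E[\chi(1-F)]$. Each other summand may be Gaussian or drawn from $\nu$.*

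*Proof.* Condition on the other summands, which are moderate with overwhelming probability. Let $y$ be the remaining one. By Lemma A.2 and the choice of $R$, the maps $z_t$, $m_{Q^t}(z_t)$, $\alpha_{it}$, $\beta_{it}$ and $F$ are $(kd)^{-3}$-flat in $y$.

Let $\bar\alpha$ and $\bar\beta$ be the means under $y\sim\gamma$. With overwhelming $\gamma$-probability, every entry of $(\alpha,\beta)$ is within one of its mean.

*Case 1: $(\bar\alpha,\bar\beta)$ is not $(7,4)$-regular.* Then $(\alpha,\beta)$ fails to be $(8,3)$-regular with overwhelming $\gamma$-probability. So $E_\gamma[\chi F]$ is negligible, while $E_\nu[\chi F]\ge0$. The same holds for $1-F$.

*Case 2: $(\bar\alpha,\bar\beta)$ is $(7,4)$-regular.* Fix $t$, and abbreviate $Q=Q^t$ and $z=z_t$. Let $Q'$ retain index $j_t$ and the constraints with $\bar\alpha_{it}\le7\Lambda$. The retained indices have a $d$-separation by (B). Every dropped index has $\bar\beta_{it}>3\Lambda$. We show that $\mathcal E(\Gamma_Q,z)$ is negligible.

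With overwhelming $\gamma$-probability, all dropped constraints have $s_i(m_Q(z))\ge\Lambda$. Lemma B.2 then shows that $\|\Gamma_Q(z)-\Gamma_{Q'}(z)\|_\gamma$ is negligible. Here (6) and the moderate fourth moment of $|z|$ control the exceptional event.

Applying $\mathcal T$ and matching moments transfers this bound to the truncations under $\nu$. Together with Proposition B.1(a), it gives
$$\|\Gamma_{Q'}(\mathcal Tz)-\mathcal T(\Gamma_Q\circ z)\|_\nu\quad\text{negligible}.\tag{8}$$

By (8) and Lemma A.3(a), the function $\tilde s_i(m_{Q'}(\mathcal Tz))$ is at negligible $L^2(\nu)$ distance from $\mathcal T\beta_{it}$. By (5), the latter is within one of $\bar\beta_{it}$ with overwhelming $\nu$-probability. So, with overwhelming $\nu$-probability, all dropped constraints have $s_i(m_{Q'}(\mathcal Tz))\ge\Lambda$.

The other alternative in Lemma B.2 now shows that $\|\Gamma_Q(\mathcal Tz)-\Gamma_{Q'}(\mathcal Tz)\|_\nu$ is negligible. The exceptional event is again controlled by (6), since $|\mathcal Tz|$ has the same moderate fourth moment under $\nu$ as under $\gamma$. With (8), this proves that $\mathcal E(\Gamma_Q,z)$ is negligible.

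This holds for every $t$. Since $w=0$, Lemma A.4 shows that each $\|z_t-\mathcal Tz_t\|_\nu$ is negligible. By the Lipschitz bounds and the defects already established, the same is true with $z_t$ replaced by $m_{Q^t}(z_t)$, $\alpha_{it}$, $\beta_{it}$ or $F$. Lemma A.3(b), with $f_0=F$ or $f_0=1-F$, finishes the proof. ∎

### B.5 Conclusion of the Proof

Let $E^*$ denote expectation under the noise (2), and $E$ expectation under Gaussian noise. Apply Lemma B.5 $R$ times, and then Lemma B.4. For a negligible $\delta$, we obtain
$$E^*[\chi F]\ge EF-\delta,\qquad E^*[\chi(1-F)]\ge1-EF-\delta .$$
These inequalities imply $|E^*F-EF|\le\delta$. Adding them gives $E^*\chi\ge1-2\delta$. Hence the exact chain driven by (2) is $(8,3)$-regular with overwhelming probability. By Lemma B.3, $EF$ is within $2e^{-2\ell}$ of the required conditional expectation.

It remains to compare Algorithm 1 with an exact trajectory that is $(8,3)$-regular. Suppose the computed state $\hat z_t$ is within one of $z_t$. Every retained $i<j_t$ then has $\alpha_{it}\le8\Lambda$, so Step 2 succeeds. Every dropped $i$ satisfies
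$$s_i(m_{Q^t}(\hat z_t))\ge4\Lambda-2-2\sqrt d\ge\Lambda.$$
By Lemma B.2 and Proposition B.1(b), Step 3 can return $\Gamma_{Q^t}(\hat z_t)$ within $e^{-2\ell}/M^2$. Contraction then keeps $|\hat z_t-z_t|\le e^{-2\ell}$ at all steps, by induction.

Finally, take $q$ moderate and large enough that passing to seeds changes the law (2) by at most $e^{-2\ell}$ in total variation. The Gauss–Hermite nodes and weights are needed only to inverse-moderate accuracy. The total error is $O(e^{-2\ell})$.

There are $q^{2k^2R}$ seeds, and each needs a moderate number of calls to Proposition B.1(b). This gives the stated running time. ∎

## C Proofs for Sparse MIRT

We first take $K_0=0$. Set
$$\ell=\lceil C\log(2JnSL/\epsilon)\rceil,\quad r=2\ell^2,\quad d=2rS,\quad\delta=\frac1{16dS},\quad\eta=\frac{\delta}{2eLdS},$$
and $V_i=\mathrm{span}(a_i)$.

### C.1 Verifying Assumption (B)

Fix $j$ and consider rows $1,\dots,j$. Let $E_i$ be the support of $a_i$. For a set $G$ of rows, let $E_G$ be the union of their supports and $\Pi_G$ the projection onto their span. For a set $E$ of coordinates, put
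$$\lambda_G(E)=\sum_{e\in E}(\Pi_G)_{ee}.$$
This quantity is nondecreasing in $G$, and $\sum_{e\in E}v_e^2\le\lambda_G(E)|v|^2$ for $v\in V_G$.

Define the *closure* of $G$ as $\bar G=\{i\le j:|\Pi_Ga_i|^2>1/2\}$. It contains $G$. Column sparsity and Cauchy–Schwarz give $\|A\|^2\le S$, so $\sum_i|\Pi_Ga_i|^2\le S|G|$. Therefore, whenever $|G|\le r$,
$$|\bar G|\le d,\qquad\sum_i\lambda_{\bar G}(E_i)\le dS.\tag{9}$$

Call a sequence of rows *admissible* if each term lies outside the closure of its predecessors. Give an admissible sequence $(i_0,\dots,i_r)$ the weight
$$\prod_{p=0}^{r-1}\delta^{-1}\lambda_{\overline{\{i_0,\dots,i_p\}}}(E_{i_{p+1}}).$$
By (9), the total weight is at most $J(dS/\delta)^r$. Let $\omega_j(O)$ be the total weight of the sequences with $\{i_0,\dots,i_r\}\setminus\{j\}=O$, capped at one.

Suppose $\Omega_j(I)<1$, and put $I^+=I\cup\{j\}$. We claim that every $i_0\in I^+$ lies in a set $D$ with
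$$|D|\le d,\qquad\sum_{i\in I^+\setminus D}\lambda_D(E_i)<\delta.\tag{10}$$
Otherwise, every admissible sequence in $I^+$ that starts at $i_0$ and has at most $r$ terms would have extensions in $I^+$ whose new weight factors sum to at least one. The sequences in $I^+$ would then have total weight at least one, contradicting $\Omega_j(I)<1$.

To construct the separation, start from singletons. Merge two clusters $G$ and $G'$ whenever both $\lambda_G(E_{G'})\ge\delta$ and $\lambda_{G'}(E_G)\ge\delta$. This takes polynomial time.

By (10), a cluster inside $D$ never merges with a cluster disjoint from $D$. So each cluster is always either inside $D$ or disjoint from it. In particular, final clusters have at most $d$ members.

Orient each pair of final clusters as $G\to G'$ in such a way that $\lambda_G(E_{G'})<\delta$. Fix $G$ and a set $D\supset G$ as in (10). At most $d-1$ other clusters lie inside $D$, and those outside contribute less than $\delta$ in total. Hence
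$$\sum_{G':\,G\to G'}\lambda_G(E_{G'})\le d\delta .$$
Each coordinate lies in the support of at most $S$ clusters. For $v_G\in V_G$, Cauchy–Schwarz now gives
$$\sum_{G\to G'}|v_G'v_{G'}|\le\Big(\sum_{G\to G'}|v_G1_{E_{G'}}|^2\Big)^{1/2}\Big(\sum_{G\to G'}|v_{G'}1_{E_G}|^2\Big)^{1/2}\le\sqrt{d\delta S}\sum_G|v_G|^2 .$$
Since $\sqrt{d\delta S}=1/4$, the clusters form a $d$-separation.

### C.2 Verifying Assumptions (A) and (C)

Given a pattern $y$, let $s_i(x)$ be the smaller of the signed distances from $a_i'x$ to the finite endpoints of its response interval, taken positive inside. Draw $(x,Y)$ from the model. Given $Y_{<j}$, the vector $x$ has law $\gamma(\cdot\mid Q_{j-1})$. Averages of posterior expectations can therefore be computed under the prior.

If $s_i(x)\le\eta$, then $a_i'x$ is within $\eta$ of a threshold of item $i$. Along an admissible sequence, each $a_i'x$ has prior conditional variance at least $1/2$ given its predecessors. Its conditional probability of being that close to a threshold is at most $2L\eta$.

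At least $r$ terms of the sequence differ from $j$. So the average over $Y$ of the left side of (C) is at most
$$J(dS/\delta)^r(2L\eta)^r+2Je^{-1/(2\eta^2)}\le3Je^{-2\ell^2}.$$
By Markov's inequality, (C) fails for some $j$ with probability at most $3J^2e^{-\ell^2}$.

The sampled $x$ itself serves as $x^\circ$, except with probability $JLe^{-\ell}+ne^{-2\ell}$. Also, $\Pr\{P(Y_j\mid Y_{<j})<e^{-\ell}\}\le(L+1)e^{-\ell}$ for each $j$. Altogether, (A)–(C) hold for all initial segments of $Y$ with probability at least $1-e^{-\ell/2}$.

### C.3 Proof of Theorem 3.1

For each item $j$, estimate the predictive probabilities $P(\cdot\mid y_{<j})$ by applying Theorem 4.2 to the first $j$ rows. For a category with slack $s$, take $\varphi$ to be $1+e^\ell s$ clipped to $[0,1]$. Its prior $L^1$ distance from the category indicator is at most $e^{-\ell}$. Stop the algorithm at its running-time bound, returning zero if necessary.

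Normalize the estimates to a probability vector $\hat p_j(\cdot\mid y_{<j})$, using the uniform vector if they all vanish. This at most doubles the $\ell_1$ error. Put $\hat P(y)=\prod_j\hat p_j(y_j\mid y_{<j})$. Replacing one conditional law at a time gives
$$\|\hat P-P\|_1\le\sum_jE\|\hat p_j(\cdot\mid Y_{<j})-P(\cdot\mid Y_{<j})\|_1\le2J(L+1)(2e^{-\ell}+e^{-\ell/2})\le\epsilon/2 .$$

Now allow $K_0>0$. Round the coordinates of $x$ belonging to the dense columns to a finite grid. Choose it so that the rounding error exceeds $\epsilon/(8JL)$ in norm with probability at most $\epsilon/8$. A grid of $e^{O(K_0\ell)}$ points suffices. Each $a_j'x$ is standard normal, so rounding changes $Y$ with probability at most $\epsilon/4$. It therefore changes $P$ by at most $\epsilon/2$ in $\ell_1$.

Given a grid point, the model has only sparse columns, with shifted thresholds. Renormalize its rows, treating any zero row as an item with a known response. Apply the preceding construction at each grid point, and mix the results using the Gaussian cell probabilities. The total $\ell_1$ error is at most $\epsilon$. The relative-error statement follows from Markov's inequality. ∎

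### C.4 Proof of Corollary 3.2

Append the noiseless item $1\{v'x\le c\}$, which increases $S$ by at most one. Put
$$\hat F(y)=\frac{\hat P(y,1)}{\hat P(y,0)+\hat P(y,1)},$$
with $0/0=0$. Then
$$|P(y)\hat F(y)-P(y,1)|\le|P(y)-\hat P(y,0)-\hat P(y,1)|+|\hat P(y,1)-P(y,1)|.$$
Summing over $y$ gives at most $2\epsilon$. ∎

## D Proof of Theorem 5.1

### D.1 A Gaussian Representation

Rescale the variables so that the largest entry in each column is one. This changes the volume by a known factor and places the polytope in $[0,1]^n$.

Let $\psi(t)=2\Phi(t)$ for $t\le0$, continued along its tangent for $t>0$. This function is convex and 1-Lipschitz. List first the $n$ slacks $-x_i$, and then the row slacks
$$\Delta^{-1}\Big\{1-\sum_iA_{ji}\psi(x_i)\Big\}.$$
All are concave and 1-Lipschitz. Associate with each the coordinate subspace of its support. There are $J\le n(1+\Delta)$ constraints in total.

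Under the substitution $v_i=\psi(x_i)$, the volume equals $2^n$ times the Gaussian measure of the feasible set. At each stage, the coordinates of $v$ constrained so far are uniform on a downward closed subset of the unit cube. Set
$$\ell=\lceil C\{\Delta^2+\log(n/\epsilon)\}\rceil,\qquad r=2\ell^2,\qquad d=r\Delta(\Delta^2+1),\qquad\eta=(\ell\Delta)^{-6}.$$

We will use one estimate. Take $p$ imposed constraints $f_i(v)\le1$ with disjoint supports, where each $f_i$ is a coordinate or a row of $A$. For $0<\kappa<1$,
$$\Pr\{f_i(v)>1-\kappa\text{ for all }i\le p\}\le(\Delta\kappa)^p.\tag{11}$$
To see this, multiply the variables in the $i$-th support by $(1-\kappa)^{b_i}$, for integers $b_i\ge0$. The resulting copies of the event are feasible and disjoint. Their total volume is at least $\{1-(1-\kappa)^\Delta\}^{-p}$ times that of the event, which gives (11).

### D.2 Verifying the Assumptions

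*Assumption (A).* Take the point with all $v_i=1/(2\Delta)$ as $x^\circ$. Each sign constraint has conditional probability $1/2$. Shrinking the variables of a new row by $1/\Delta$ makes that row feasible, so it has conditional probability at least $\Delta^{-\Delta}$.

*Assumption (B).* Join two constraints if they share a variable. This graph has degree at most $\Delta^2$. Call a set of $r+1$ constraints a *witness* if its members are pairwise nonadjacent and it is connected when constraints at distance two are joined.

A graph of maximum degree $D$ has at most $(eD)^r$ connected sets of size $r+1$ through a given vertex [8, Lemma 2.1]. So there are at most $J(e\Delta^4)^r$ witnesses. Put $\omega_j(O)=1$ if $O$ is a witness in $\{1,\dots,j\}$ with $j$ removed, if present. Put $\omega_j(O)=0$ otherwise.

Every connected set with more than $r(\Delta^2+1)$ members contains a witness, found by repeatedly adding a member at distance two from those already chosen. Hence, if $\Omega_j(I)<1$, the connected components of $I\cup\{j\}$ span mutually orthogonal subspaces of dimension at most $d$.

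*Assumption (C).* A slack of at most $\eta$ implies $f_i(v)\ge1-\Delta\eta$. By (11), the expectation in (C) is at most
$$J(e\Delta^4)^r(\Delta^2\eta)^r\le Je^{-2\ell^2}.$$

Given the other coordinates, $v_i$ is uniform on an interval $[0,u]$. Since the entries of $A$ are at most one, $u<\kappa$ forces an imposed row containing $i$ to exceed $1-\kappa$. By (11),
$$\Pr(v_i\le\kappa^2)\le(\Delta^2+1)\kappa.$$
Take $\kappa=e^{-2\ell^2}$. All constrained coordinates then satisfy $|x_i|\le3\ell$, except with probability $n(\Delta^2+1)e^{-2\ell^2}$. Since $3\ell\sqrt\Delta\le1/\eta$, this proves (C).

### D.3 Computing the Volume

The volume is the product, over the rows, of the ratios $\gamma(Q_j)/\gamma(Q_{j-1})$. Estimate each ratio by Theorem 4.2, with $\varphi$ equal to $1+e^\ell s_j$ clipped to $[0,1]$.

Rescaling the variables of row $j$ shows that the conditional expectation of $\varphi$ lies between the ratio and $(1+\Delta e^{-\ell})^\Delta$ times the ratio. Each ratio is at least $\Delta^{-\Delta}$. Its estimate therefore has relative error $O\{(\Delta^\Delta+\Delta^2)e^{-\ell}\}$, which is at most $\epsilon/(4J)$. Multiplying the estimates proves the theorem. ∎
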